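# Lower Bounds for Randomised Optimisation over the Nuclear Ball with Nested Eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether randomisation can improve the convergence rates of spectral exponentiated updates. We consider convex losses on $m\times n$ matrices, $m\le n$, that are $G$-Lipschitz and $M$-smooth in the nuclear norm. For $\ln^2m\le T\le cm^2/\ln m$, every randomised first-order algorithm with $T$ queries has worst-case error $\Omega(\min\{GD\sqrt{\Lambda/T},\,MD^2\Lambda/T^2\})$ over the nuclear ball of radius $D$, where $\Lambda=\ln(m^2/(T\ln m))$. For fixed $\epsilon>0$, large $m$ and $\ln^2m\le T\le m^{2-\epsilon}$, the known accelerated rate is therefore optimal, including its factor $\ln m$. For $\ln^2m\le T\le m^{1/2-\epsilon}$, the conclusion extends to quantum algorithms and to algorithms making $\exp(m^\epsilon)$ queries per round. It also follows that the fat-shattering dimension does not determine randomised oracle complexity up to universal constants.

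## 1 Introduction

Low-rank models for multitask learning and matrix completion are often fitted by solving
$$\min_{x\in\mathbb R^{m,n}}\ l(x)+\lambda_1\|x\|_1+\frac{\lambda_2}{2}\|x\|_2^2,$$
where $\|\cdot\|_1$ and $\|\cdot\|_2$ are the nuclear and Frobenius norms, or by minimising $l$ over a nuclear ball of radius $D$. When the loss $l$ is complicated, the main cost is the number $T$ of gradient evaluations. We assume $m\le n$ throughout.

Shao, Sivrikaya and Albayrak (2022) address these problems with a spectral version of the exponentiated gradient (**EG**) method, combined with optimism and acceleration. Suppose that $l$ is $G$-Lipschitz and $M$-smooth, with $G\le MD$, and that gradients are exact. After rescaling to the unit ball, their Corollary 1 bounds the error over the nuclear ball by
$$\mathcal O\Big(\min\Big\{GD\sqrt{\frac{\ln m}{T}},\ \frac{MD^2\ln m}{T^2}\Big\}\Big).\tag{1}$$
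For larger $G$, the method of Nesterov (2005) with the same regulariser gives (1).

The logarithm is necessary in the underlying regret bounds, since diagonal matrices contain the experts problem. This does not show that it is necessary in (1). An optimisation algorithm faces one fixed function, and it can probe that function at random points.

There are three obstacles to a matching lower bound. First, the usual resisting oracle builds the loss in response to the queries, which works only against deterministic algorithms. Second, diagonal instances have only $m$ variables, so they become easy long before $T$ reaches the dimension of the problem. Third, the standard smoothing of a maximum of $T$ linear functions loses a factor $\ln T$, which cancels $\ln m$ when $T$ is polynomial in $m$.

This paper gives a random loss that avoids all three obstacles. It has up to $\Theta(\ln m)$ stages. Each stage is a Poisson process of affine functions whose slopes are Gaussian matrices on a subspace. The top eigenvectors of the sum of these slopes span the subspace of the next stage. One matrix in the unit nuclear ball then does well on all stages, while an algorithm has to work through them in order. Sums of a few Gaussian matrices have an almost Euclidean spectral norm, which lets us smooth each stage at constant cost.

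We obtain the order of (1) as a lower bound for all randomised algorithms when $\ln^2m\le T\le m^{2-\epsilon}$, for fixed $\epsilon>0$ and large $m$. The exponent $2$ cannot be increased for square matrices, because cutting-plane methods have error $\mathcal O(GD\,e^{-cT/m^2})$. For $\ln^2m\le T\le m^{1/2-\epsilon}$, the lower bound also covers highly parallel and quantum algorithms.

Section 2 discusses earlier work, and Section 3 fixes the oracle model. Section 4 contains the construction and the main theorems, and Section 5 derives their consequences. Section 6 lists the cases left open. The proofs are in the appendices.

## 2 Related Work

Upper bounds with a logarithmic dependence on the matrix size follow from the spectral $p$-norm algorithm (Kakade et al., 2012), the hyperbolic entropy (Ghai et al., 2020) and the generalised entropy of Shao et al. (2022). In the non-smooth case, the logarithm is a classical feature of the $\ell_1$ ball when the dimension is much larger than $T$ (Nemirovski and Yudin, 1983).

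The closest lower bound for smooth losses is due to Guzmán and Nemirovski (2015). For deterministic algorithms on the nuclear ball, they prove $\Omega(MD^2/(T^2\ln(T+1)))$ when $T\le cm$, and they point out that this range is narrow compared with the dimension. Restricting a loss to one row transfers the randomised Euclidean bound $\Omega(MD^2/T^2)$ for large $n$ (Woodworth and Srebro, 2016), which has no logarithm. Diakonikolas and Guzmán (2020) treat randomised and parallel algorithms in high-dimensional $\ell_p$ and Schatten spaces. We know of no earlier randomised lower bound containing the factor $\ln m$ for smooth losses, or the factor $\sqrt{\ln m}$ for Lipschitz losses with $T\gg m$.

The fat-shattering dimension gives a general lower bound on oracle complexity (Srebro and Sridharan, 2012). Sridharan (2012, Section 10.1.2) asks whether it determines that complexity. Bullins et al. (2026) prove upper bounds in terms of its sequential version, which match up to logarithms in $\ell_p/\ell_q$ settings. In matrix discrepancy, the quantity $\ln(m^2/T)$ appears in the mirror descent bounds of Dadush et al. (2022), and Bansal et al. (2023) remove it once $T$ exceeds $m$ by a polylogarithmic factor. Our results show that optimisation has no corresponding improvement.

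Several ingredients of the proof have precedents:

- Logarithmically many epochs, each shrinking the set of candidates, are used in regret lower bounds (Ben-David et al., 2009).
- Braun et al. (2017) obtain randomised lower bounds by limiting the information in each answer.
- Miller et al. (2013) use random shifts to make near-ties rare.
- Hiding random directions behind offsets and a norm penalty follows Nemirovski (1994) and Diakonikolas and Guzmán (2020).
- Our smooth maximum is an instance of the smoothing of Nesterov (2005), and the estimate for sparse sums is the usual restricted isometry argument.

## 3 Preliminary

Let $3\le m\le n$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the nuclear, Frobenius and spectral norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\mathbb B(D)=\{x\in\mathbb R^{m,n}:\|x\|_1\le D\}$. Square matrices are embedded in $\mathbb R^{m,n}$ by appending zeros. The letters $c$ and $C$ denote positive universal constants.

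The class $\mathcal F(G,M)$ consists of the convex differentiable functions $l:\mathbb R^{m,n}\to\mathbb R$ with
$$\|\nabla l(x)\|_\infty\le G,\qquad\|\nabla l(x)-\nabla l(y)\|_\infty\le M\|x-y\|_1\qquad\text{for all }x,y.$$
A randomised algorithm queries arbitrary points $x_1,\dots,x_T\in\mathbb R^{m,n}$, receives $l(x_t)$ and $\nabla l(x_t)$, and outputs $x_{T+1}$. Each point is a measurable function of the earlier answers and a random seed. Computation is unrestricted. A $K$-parallel algorithm makes $K$ queries in each of $T$ rounds.

Let $V\subseteq\mathbb R^m$ be a $d$-dimensional subspace with orthonormal basis $U\in\mathbb R^{m,d}$. The Gaussian orthogonal ensemble (**GOE**) on $V$, denoted by $\Gamma_V$, is the law of
$$A=\frac{U(Z+Z^\top)U^\top}{2\sqrt d},$$
where $Z\in\mathbb R^{d,d}$ has independent standard normal entries. For fixed $x$, the variable $\langle A,x\rangle$ is centred Gaussian with variance at most $\|x\|_2^2/d$. Hence
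$$\Pr[\langle A,x\rangle>\xi\|x\|_2]\le e^{-\xi^2d/2}\qquad\text{for }\xi>0.\tag{2}$$
Eigenvalues of $A$ always refer to its action on $V$.

## 4 Construction and Analysis

We first need a smooth maximum that ignores entries far below the top. Given an integer $N\ge32$, put $s=\lceil\ln(2N+1)\rceil\le N$ and $\beta=1/(2N)$. We add a square to a small multiple of the generalised entropy of Shao et al. (2022):
$$\omega(\alpha)=\frac{\alpha^2}{2}+\frac1s\Big((\alpha+\beta)\ln\Big(\frac\alpha\beta+1\Big)-\alpha\Big),\qquad\alpha\in[0,1].$$
For $\tau>0$ and a non-empty finite family $w=(w_i)$ of real numbers, define
$$\operatorname{smax}_\tau(w)=\max_\alpha\sum_i\big(\alpha_iw_i-\tau\omega(\alpha_i)\big),$$
where $\alpha$ ranges over probability vectors. The function $\omega$ does not depend on the size of the family.

**Lemma 1.** *The function $\operatorname{smax}_\tau$ is convex, non-decreasing and differentiable, and its gradient is the maximiser $\alpha(w)$. Moreover:*

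1. *$\max_iw_i-2\tau\le\operatorname{smax}_\tau(w)\le\max_iw_i$.*
2. *Deleting entries smaller than $\max_iw_i-2\tau$ leaves the value unchanged.*
3. *If there are at most $2N$ entries, then $v=\alpha(w)-\alpha(w')$ satisfies*
$$\|v\|_2^2+\frac{\|v\|_1^2}{2s}\le\frac1\tau\langle v,w-w'\rangle.$$

The condition in part 2 is strict. If the entries depend continuously on $x$, a deletion allowed at $x$ is thus allowed on a neighbourhood of $x$, and it preserves the gradient.

### 4.1 Nested Eigenspaces

The loss has two free parameters, the number $J\ge1$ of stages and a penalty weight $\eta$. Let $d_0$ be the largest power of $4$ not exceeding $m$, and set
$$d_j=4^{-j}d_0,\qquad N=\Big\lceil\frac{32T}{J}\Big\rceil,\qquad\gamma=\frac1{6\sqrt N},\qquad\Delta=\frac{\gamma}{20J},\qquad\delta=\frac\Delta N.$$
We call the parameters *admissible* if $m$ exceeds a sufficiently large universal constant and
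$$\ln^2m\le T\le\frac{m^2}{33},\qquad J\le\frac{\ln m}{4},\qquad4\sqrt{\frac{\ln m}{d_J}}\le\eta\le\min\{1,\gamma\sqrt{d_J}\}.\tag{3}$$
These conditions imply $d_J\ge\sqrt m$, $N\ge128\ln m$, $J\le T$ and $32T\le JN\le33T\le m^2$.

Fix a subspace $V_0$ of dimension $d_0$. Given the earlier stages, stage $j=1,\dots,J$ is a Poisson process $\Pi_j$ of pairs $(A,b)$ with intensity
$$\mu_j=N\cdot\Gamma_{V_{j-1}}\otimes\operatorname{Unif}[0,\Delta].$$
We call these pairs *pieces* and denote their number by $N_j$. The *score* of a piece at $x$ is $\langle A,x\rangle-b$. Put
$$S_j=\frac{1}{\sqrt{N_j}}\sum_{(A,b)\in\Pi_j}A,$$
and let $V_j\subset V_{j-1}$ be spanned by the eigenvectors of the $d_j$ largest eigenvalues of $S_j$. The normalised loss $h$ is given by
$$\begin{aligned}u_0(x)&=\sqrt{\eta^2\|x\|_2^2+\gamma^2}-3\gamma,\\u_j(x)&=\operatorname{smax}_\delta\big((\langle A,x\rangle-b)_{(A,b)\in\Pi_j}\big)-6j\Delta,\\h(x)&=\operatorname{smax}_\Delta\big(u_0(x),\dots,u_J(x)\big).\end{aligned}\tag{4}$$
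If $N_j=0$, we omit $u_j$ and choose $V_j$ by a fixed measurable rule.

Let $W$ be the orthogonal projection onto $V_J$ divided by $d_J$, so that $\|W\|_1=1$ and $\|W\|_2=d_J^{-1/2}$. The next lemma shows that $W$ has margin $\gamma=\Theta(\sqrt{J/T})$ on all $\Theta(T)$ pieces. This is the source of the logarithm.

**Lemma 2.** *For admissible parameters, there is an event $\mathcal E$ of probability at least $1-m^{-2}$ on which every stage $j$ has $1\le N_j\le2N$, and its matrices $A_1,\dots,A_{N_j}$ satisfy:*

1. *$\|A_i\|_\infty\le6$, and $\big\|\sum_iv_iA_i\big\|_\infty^2\le108\big(\|v\|_2^2+\|v\|_1^2/(2s)\big)$ for all $v\in\mathbb R^{N_j}$;*
2. *$\langle A_i,W\rangle\ge\gamma$ for all $i$.*

Lemmas 1 and 2 contain the same expression in $v$. This is why smoothing at scale $\delta$ costs no logarithmic factor.

**Lemma 3.** *For admissible parameters and on $\mathcal E$, we have $h\in\mathcal F(6,180/\delta)$, $h(-W)\le-\gamma$, and $h\ge-3\gamma$ everywhere.*

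### 4.2 Sequential Algorithms

When $T\gg m$, the score of an unseen piece can fluctuate by much more than $\delta$, so the pieces within a stage need not appear in any fixed order. We therefore measure progress by the $\mu_j$-mass that the queries have explored. One query explores constant mass on average, while pushing all scores of a stage below $-\Delta$ requires mass $N/2$.

**Proposition 1.** *Let $\xi=4\sqrt{\ln m/d_J}$ and $\eta=61J\xi$, and suppose that the parameters are admissible. The output of any randomised algorithm making $T$ queries to $h$ satisfies $h(x_{T+1})\ge-\gamma/2$ with probability at least $1-m^{-3}$.*

Rescaling $h$ gives the main result.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $G,M,D>0$, $T\ge\ln^2m$ and*
$$\Lambda:=\ln\frac{m^2}{T\ln m}\ge C.$$
*Then there is a distribution on $\mathcal F(G,M)$ under which every randomised algorithm with $T$ queries satisfies*
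$$l(x_{T+1})-\min_{x\in\mathbb B(D)}l(x)\ge c\min\Big\{GD\sqrt{\frac\Lambda T},\ \frac{MD^2\Lambda}{T^2}\Big\}\tag{5}$$
*with probability at least $1-1/m$.*

If $T\le m^{2-\epsilon}$ and $m$ is large, then $\Lambda\ge\frac\epsilon2\ln m$. In this range, (1) is the minimax rate of randomised algorithms up to a factor depending only on $\epsilon$.

### 4.3 Parallel Algorithms

For shorter horizons we can afford a larger penalty. It forces the pieces to appear essentially in the order of their offsets, even when each round contains many queries.

**Proposition 2.** *Let $\xi=4\sqrt{\ln(Km)/d_J}$ and $\eta=61JN\xi$, and suppose that the parameters are admissible. The conclusion of Proposition 1 holds for every randomised $K$-parallel algorithm with $T$ rounds.*

**Theorem 2.** *Let $G,M,D>0$, $K\ge1$, $T\ge\ln^2m$ and*
$$\Lambda:=\ln\frac{m}{T^2\ln(Km)}\ge C.$$
*There is a distribution on $\mathcal F(G,M)$ under which every randomised $K$-parallel algorithm with $T$ rounds satisfies (5) with probability at least $1-1/m$.*

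For $T\le m^{1/2-\epsilon}$, $K\le\exp(m^\epsilon)$ and large $m$, we again have $\Lambda\ge\frac\epsilon2\ln m$.

## 5 Derived Lower Bounds

The constant $c$ in (5) may take a smaller universal value in this section.

### 5.1 Nuclear and Frobenius Regularisation

The bounds persist when a known regulariser replaces the constraint.

**Corollary 1.** *Under the assumptions of Theorem 1 or 2, there are $\lambda_1>0$ and a distribution on $\mathcal F(G,M)$ such that the following holds for each $\lambda_2\in[0,\lambda_1/D]$. All minimisers of $f=l+\lambda_1\|\cdot\|_1+\frac{\lambda_2}2\|\cdot\|_2^2$ over $\mathbb R^{m,n}$ lie in $\mathbb B(D)$, and the conclusion of that theorem holds for $f(x_{T+1})-\min f$.*

### 5.2 Schatten Norms

The spectral $p$-norm algorithm has the factor $1/(p-1)$ in place of $\ln m$. Using fewer stages gives the corresponding lower bound.

**Corollary 2.** *Let $1<p\le2$ and $q=p/(p-1)$. Replace the nuclear and spectral norms by the Schatten $p$- and $q$-norms in the definitions of $\mathbb B(D)$ and $\mathcal F(G,M)$. Theorems 1 and 2 then hold under the same assumptions, with $\min\{q,\Lambda\}$ in place of $\Lambda$ in (5).*

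### 5.3 Quantum Queries

A quantum algorithm fixes a finite set of points and a finite binary encoding of the answers. It accesses the loss through the unitary $|x,y\rangle\mapsto|x,\,y\oplus\operatorname{enc}(l(x),\nabla l(x))\rangle$ and finally measures a point of the set.

**Corollary 3.** *Theorem 2 with $K=1$ also holds for quantum algorithms making $T$ queries.*

### 5.4 Separation from the Fat-Shattering Dimension

Let $n=m$. Matrices $A_1,\dots,A_k$ of spectral norm at most $1$ are *$\varepsilon$-shattered* if there are thresholds $\theta_i$ such that, for each $\chi\in\{\pm1\}^k$, some $x_\chi\in\mathbb B(1)$ has $\chi_i(\langle A_i,x_\chi\rangle-\theta_i)\ge\varepsilon/2$ for all $i$. We denote the largest such $k$ by $\operatorname{fat}_\varepsilon$.

**Corollary 4.** *Let $\varepsilon=m^{-3/4}$ and $m\to\infty$. For every fixed $a>0$, we have $\operatorname{fat}_{a\varepsilon}=\mathcal O(\varepsilon^{-2})$. However, a randomised algorithm needs $\Omega(\varepsilon^{-2}\ln m)$ queries to minimise every $1$-Lipschitz convex function over $\mathbb B(1)$ to accuracy $\varepsilon$ with probability $1/2$.*

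The fat-shattering bound is therefore not tight up to universal constants, even for randomised algorithms on a standard pair of dual norms.

## 6 Conclusion

The factor $\ln\min\{m,n\}$ in the accelerated rate of spectral exponentiated updates is necessary for randomised algorithms whenever $\ln^2m\le T\le m^{2-\epsilon}$. We have not determined the randomised rate for $T<\ln^2m$ or $T\ge m^{2-o(1)}$. Our smoothing also relies on the spectral norm of Gaussian sums, so it does not settle the analogous randomised question for smooth losses on the vector $\ell_1$ ball.

## Appendix A: Missing Proofs for the Construction

### A.1 Proof of Lemma 1

On $[0,1]$ we have
$$\omega(0)=0,\qquad\omega'(\alpha)=\alpha+\frac{\ln(2N\alpha+1)}{s}\in[0,2],\qquad\omega''(\alpha)=1+\frac1{s(\alpha+\beta)}.$$
The maximiser is unique by strict convexity, so Danskin's theorem gives the first assertion. Part 1 follows from $0\le\omega(\alpha)\le2\alpha$.

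Let $w_k$ be a largest entry and suppose that $\alpha_i>0$. Moving mass from $i$ to $k$ cannot increase the objective. Thus $w_i-\tau\omega'(\alpha_i)\ge w_k-\tau\omega'(\alpha_k)$, which gives $w_i\ge w_k-2\tau$. Smaller entries have weight zero, and part 2 follows from $\omega(0)=0$.

With at most $2N$ entries, every probability vector satisfies $\sum_i(\alpha_i+\beta)\le2$. The Cauchy–Schwarz inequality then gives
$$\sum_i\omega''(\alpha_i)v_i^2\ge\|v\|_2^2+\frac{\|v\|_1^2}{2s}.$$
Adding the optimality conditions at $w$ and $w'$ yields
$$\tau\sum_i\big(\omega'(\alpha_i(w))-\omega'(\alpha_i(w'))\big)v_i\le\langle v,w-w'\rangle.$$
Integrating the Hessian bound between the two maximisers proves part 3. ∎

### A.2 Proof of Lemma 2

Poisson tail bounds give $\Pr[N_j\notin[1,2N]]\le2e^{-N/3}$. Condition on $V_{j-1}$ and on a value $N_j\in[1,2N]$. The matrices $A_i$ are then independent with law $\Gamma_{V_{j-1}}$, and $\sum_iv_iA_i$ has this law for each unit vector $v$.

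*Part 1.* For each support of size $\min\{s,N_j\}$, take a $\frac12$-net of its unit sphere. These nets can be chosen with at most $(10N)^s$ points in total. By Lemma 4, all of them satisfy $\|\sum_iv_iA_i\|_\infty\le3$, except with probability $(10N)^se^{-\sqrt m/2}$. It follows that $\|\sum_iv_iA_i\|_\infty\le6\|v\|_2$ for every $s$-sparse $v$. In particular, $\|A_i\|_\infty\le6$.

For a general $v$, sort the coordinates by decreasing magnitude and split them into blocks of size $s$. The $\ell_2$ norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
$$\Big\|\sum_iv_iA_i\Big\|_\infty\le6\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt s}\Big).$$
Part 1 follows from $(a+b)^2\le3(a^2+b^2/2)$.

*Part 2.* The matrix $S_j$ has law $\Gamma_{V_{j-1}}$. By Lemma 4, its eigenvalues on $V_j$ are at least $1/2$, except with probability $e^{-\sqrt m/800}$. Since $W$ is positive semidefinite with trace one and range in $V_j$, this gives $\langle S_j,W\rangle\ge1/2$.

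The Gaussian residual $B_i=A_i-S_j/\sqrt{N_j}$ is independent of $S_j$. The matrix $W$ is generated from $V_j$ with fresh randomness, so $B_i$ is also independent of $W$ under our conditioning. Given $W$, the variable $\langle B_i,W\rangle$ is centred Gaussian with variance at most $\|W\|_2^2/d_{j-1}\le d_J^{-2}$. Condition (3) gives $\gamma d_J\ge4\sqrt{\ln m}$, and therefore $\Pr[\langle B_i,W\rangle<-\gamma]\le m^{-8}$. Outside these events,
$$\langle A_i,W\rangle\ge\frac1{2\sqrt{2N}}-\gamma\ge\gamma.$$

The total failure probability is at most
$$J\big(2e^{-N/3}+(10N)^se^{-\sqrt m/2}+e^{-\sqrt m/800}+2Nm^{-8}\big).$$
We have $N\ge128\ln m$, $JN\le m^2$ and $(10N)^s=e^{\mathcal O(\ln^2m)}$. The bound is thus at most $m^{-2}$ for large $m$. ∎

### A.3 Proof of Lemma 3

The function $h$ is convex and differentiable by Lemma 1. For $j\ge1$, the gradient of $u_j$ is a convex combination of the matrices of stage $j$, so its spectral norm is at most $6$.

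Write $g=\nabla u_j(x)-\nabla u_j(y)=\sum_iv_iA_i$, where $v$ is the difference of the weights. Lemmas 1 and 2 give
$$\|g\|_\infty^2\le\frac{108}\delta\langle g,x-y\rangle\le\frac{108}{\delta}\|g\|_\infty\|x-y\|_1.$$
The penalty $u_0$ is $\eta$-Lipschitz and $\eta^2/\gamma$-smooth in the Frobenius norm, and hence also in the nuclear norm. Thus $u_0,\dots,u_J\in\mathcal F(6,108/\delta)$.

Now let $v$ be the difference of the outer weights at $x$ and $y$. Since $J+1\le2N$, Lemma 1 yields
$$\|v\|_1\le\frac{2s}\Delta\max_j|u_j(x)-u_j(y)|\le\frac{12}\delta\|x-y\|_1.$$
By the chain rule, $h$ is $6$-Lipschitz and has smoothness constant at most $(108+6\cdot12)/\delta=180/\delta$.

At $-W$, all scores are at most $-\gamma$. Also $\eta\|W\|_2\le\gamma$, so $u_0(-W)\le(\sqrt2-3)\gamma$. This gives $h(-W)\le-\gamma$. Finally, $h\ge u_0-2\Delta\ge-3\gamma$. ∎

## Appendix B: Missing Proofs of the Lower Bounds

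The loss is independent of the algorithm's seed. We condition on the seed and treat the algorithm as deterministic. The output is counted as one further query.

### B.1 Proof of Proposition 1

**An idealised run.** We maintain a current stage $j$, initially $1$, and for each stage an explored region $R_j$ of pairs $(A,b)$, initially empty. Given a query $x$, let $w(A,b)=\langle A,x\rangle-b$. A *scan* of stage $j$ sets
$$\theta=\max\Big\{-\Delta,\ \max_{\Pi_j}w\Big\},$$
adds the region $\{w\ge\theta-2\delta\}$ to $R_j$, and discloses the pieces in it. There are two outcomes.

- If some piece has $w\ge-\Delta$, the stage *holds*. We answer the query using $h^{(j)}=\operatorname{smax}_\Delta(u_0,\dots,u_j)$.
- Otherwise the stage *falls*. We disclose all of $\Pi_j$ and scan stage $j+1$ with the same query. The run aborts if stage $J$ falls.

When a stage holds, Lemma 1 shows that $h^{(j)}$ near $x$ is determined by the disclosed pieces. Each query is therefore a function of the history $\mathcal H$ of disclosures.

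**The run rarely aborts.** We claim that before each scan, conditionally on $\mathcal H$, the undisclosed pieces of the current stage form a Poisson process with intensity $\mu_j$ restricted to the complement of $R_j$.

This holds by construction when a stage becomes current. Given $\mathcal H$, the score function $w$ is fixed, so the undisclosed pieces, indexed by their scores, form a marked Poisson process on the line. Observe this process while lowering a level from $+\infty$. The level $\theta$ is reached when we first meet an undisclosed piece, the largest score of a disclosed piece, or $-\Delta$. Hence $\theta-2\delta$ is a stopping level, and the strong Markov property proves the claim for the next scan.

With $R_j$ taken before the scan, put $F(z)=\mu_j(\{w\ge z\}\setminus R_j)$. Since $b$ is uniform on $[0,\Delta]$, the function $F$ is Lipschitz with constant $N/\Delta=1/\delta$. The newly explored mass is thus
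$$Y=F(\theta-2\delta)\le F(\theta)+2.$$
For $a>0$, the event $F(\theta)>a$ requires an $\mathcal H$-measurable unexplored region of mass $a$ to contain no piece. It has conditional probability at most $e^{-a}$. Consequently, $\mathbb E[e^{Y/2}\mid\mathcal H]\le2e$.

When stage $j$ falls, $R_j$ contains $\{w\ge-\Delta\}\supseteq\{\langle A,x\rangle\ge0\}$. By symmetry of the **GOE**, this region has mass at least $N/2$. An abort therefore requires the masses $Y$ to sum to at least $JN/2\ge16T$. There are at most $T+1+J\le3T$ scans, so Markov's inequality gives
$$\Pr[\text{abort}]\le(2e)^{3T}e^{-8T}\le e^{-T}.$$

**Later stages stay hidden.** Fix $t\le T+1$ and $k\le J$. In the idealised run, the event that query $t$ is answered at a stage below $k$ is determined by $\Pi_1,\dots,\Pi_{k-1}$. On that event, so is $x_t$. By (2), the conditional expected number of pieces of $\Pi_k$ with $\langle A,x_t\rangle>\xi\|x_t\|_2$ is at most $Nm^{-8}$.

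Except with probability $(T+1)JNm^{-8}\le m^{-4}$, every query $x$ answered at a stage $j$ therefore satisfies
$$u_k(x)\le\xi\|x\|_2-6(j+1)\Delta\qquad\text{for all }k>j.\tag{6}$$
Since stage $j$ holds, we also have
$$u_j(x)\ge-\Delta-2\delta-6j\Delta\ge-(6j+2)\Delta.\tag{7}$$
If $\xi\|x\|_2\le\Delta$, then (6) and (7) give $u_k(x)\le u_j(x)-3\Delta$. Otherwise,
$$u_0(x)\ge61J\xi\|x\|_2-60J\Delta\ge\xi\|x\|_2\ge u_k(x)+3\Delta.$$
In both cases, Lemma 1 gives $h=h^{(j)}$ near $x$.

By induction on $t$, the true and idealised runs coincide outside an event of probability $e^{-T}+m^{-4}\le m^{-3}$. Applying (7) to the output, we obtain
$$h(x_{T+1})\ge-(6J+4)\Delta\ge-\gamma/2.\qquad∎$$

### B.2 Proof of Proposition 2

Give a piece $(A,b)$ of stage $j$ the position $(j-1)N+b/\delta$. The positions form a unit-rate Poisson process on $[0,JN]$, which we extend independently to $[0,\infty)$. Put $z_0=0$, and let $z_t$ be $5$ plus the first position after $z_{t-1}$.

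The variables $z_t-z_{t-1}-5$ are independent standard exponentials. Hence
$$\Pr[z_{T+1}>JN]\le(2e^{5/2})^{T+1}e^{-16T}\le e^{-T}.$$
The probability of more than $2JN$ pieces is also at most $e^{-T}$. We condition on positions for which neither event occurs.

Let $h^{[t]}$ be defined by (4) using only the pieces with position at most $z_t$. Define
$$\mathcal B_t=\{x:\ |\langle A,x\rangle|>\xi\|x\|_2\text{ for some piece with position above }z_{t-1}\}.$$
Given all earlier pieces, each matrix $A$ is a **GOE** matrix on a known subspace of dimension at least $d_J$. For any $x$ determined by the pieces up to $z_{t-1}$, inequality (2) therefore gives
$$\Pr[x\in\mathcal B_t]\le4JN(Km)^{-8}\le\frac{4}{Km^6}.\tag{8}$$
We next prove that
$$x\notin\mathcal B_t\quad\Longrightarrow\quad h=h^{[t]}\text{ near }x\ \text{ and }\ h(x)\ge-\gamma/2.\tag{9}$$

*Case $\xi\|x\|_2\le\delta$.* Let $(A,b)$ be the first piece after $z_{t-1}$, and let $j$ be its stage. Its score is at least $-b-\delta$. Pieces of stage $j$ beyond $z_t$ have offset above $b+5\delta$ and score below $-b-4\delta$, so they can be deleted from $u_j$. Furthermore,
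$$u_j(x)\ge-\Delta-3\delta-6j\Delta\ge-(6j+2)\Delta.$$
For $k>j$, both the complete and the truncated versions of $u_k(x)$ are at most $\delta-6(j+1)\Delta\le u_j(x)-3\Delta$. They can be deleted from the outer maximum. Finally, $h(x)\ge-(6J+4)\Delta\ge-\gamma/2$.

*Case $\xi\|x\|_2>\delta$.* Since $3\gamma=60JN\delta$, we have $u_0(x)\ge\xi\|x\|_2$. Every piece beyond $z_t$ thus has score at most $u_0(x)$. If the top score of a stage exceeds $u_0(x)+2\delta$, its pieces beyond $z_t$ can be deleted. Otherwise both versions of that stage have value at most $u_0(x)+2\delta-6\Delta<u_0(x)-2\Delta$, and the whole stage can be deleted. Also $h(x)\ge u_0(x)-2\Delta\ge-\gamma/2$. This proves (9).

Now answer round $t$ using $h^{[t]}$. The queries of round $t$ then depend only on the pieces up to $z_{t-1}$. By (8), they avoid $\mathcal B_t$ for all $t\le T+1$, except with probability $4(T+1)m^{-6}\le m^{-4}$. In that case (9) shows that this run equals the true run and that $h(x_{T+1})\ge-\gamma/2$. The total failure probability is at most $2e^{-T}+m^{-4}\le m^{-3}$. ∎

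### B.3 Proof of Theorems 1 and 2

We first show that every integer $1\le J\le\Lambda/8$ is admissible, with $\eta$ taken from the relevant proposition. In both theorems $C\le\Lambda\le2\ln m$. For large $C$, this makes $m$ large and gives $33T\le m^2$, $J\le\frac14\ln m$ and $d_J\ge\sqrt m$. The lower bound on $\eta$ in (3) is immediate. For the upper bounds, we use $d_J\ge4^{-J-1}m$ and $JN\le33T$.

In Theorem 1, $\eta=244J\sqrt{\ln m/d_J}\le1$ for large $m$, and
$$\frac{\eta^2}{\gamma^2d_J}=\mathcal O\Big(\frac{J^2N\ln m}{d_J^2}\Big)=\mathcal O(J16^Je^{-\Lambda})=\mathcal O(\Lambda e^{-\Lambda/2}).$$
In Theorem 2,
$$\eta^2=\mathcal O\Big(\frac{T^2\ln(Km)}{d_J}\Big)=\mathcal O(4^Je^{-\Lambda}),\qquad\frac1{\gamma^2d_J}=\mathcal O\Big(\frac T{d_J}\Big)=\mathcal O(4^Je^{-\Lambda}).$$
All these quantities are at most $1$ for large $C$, which proves (3).

Take $J=\lfloor\Lambda/8\rfloor$. On $\mathcal E$, define
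$$l(x)=aD\,h(x/D),\qquad a=\min\Big\{\frac G6,\frac{MD\delta}{180}\Big\},\tag{10}$$
and put $l=0$ otherwise. By Lemma 3, $l\in\mathcal F(G,M)$ always holds.

On $\mathcal E$, a run on $l$ is a rescaled run on $h$. Lemma 3 and the relevant proposition therefore give
$$l(x_{T+1})-l(-DW)\ge\frac{aD\gamma}{2}$$
with probability at least $1-m^{-2}-m^{-3}\ge1-1/m$. Since $\gamma^2\ge J/(1188T)$ and $\delta\ge\gamma/(660T)$,
$$\frac{aD\gamma}2\ge c\min\Big\{GD\sqrt{\frac JT},\ \frac{MD^2J}{T^2}\Big\}.\tag{11}$$
The inequality $J\ge\Lambda/16$ completes the proof. ∎

## Appendix C: Missing Proofs of Section 5

### C.1 Proof of Corollary 1

On $\mathcal E$, let $\tilde f=h+\frac\gamma8\|\cdot\|_1+\frac\kappa2\|\cdot\|_2^2$ with $0\le\kappa\le\gamma/4$. Lemma 3 gives $\tilde f(-W)\le-3\gamma/4$. Since $h\ge-3\gamma$, minimisers exist and have nuclear norm at most $18$. Any point with $h(x)\ge-\gamma/2$ has error at least $\gamma/4$.

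Apply the scaling (10) to $\tilde f$, with $D/18$ in place of $D$. This gives $\lambda_1=a\gamma/8$ and $\lambda_2=18a\kappa/D$, which covers $[0,\lambda_1/D]$. Outside $\mathcal E$, the loss is zero and the only minimiser is $0$. The claim follows as in B.3. ∎

### C.2 Proof of Corollary 2

Take $J=\lfloor\min\{q,\Lambda/8\}\rfloor$, which is admissible by B.3. Replace $h(x)$ by $h(d_J^{-1/q}x)$. The comparison point $-d_J^{1/q}W$ has Schatten $p$-norm one.

We have $\|g\|_q\le m^{1/q}\|g\|_\infty$, $\|x\|_1\le m^{1/q}\|x\|_p$ and $(m/d_J)^{1/q}\le4^{(J+1)/q}\le8$. In the new norms, the constants of Lemma 3 thus grow by factors of at most $8$ and $64$. Rescaling as in (10) gives (11). ∎

### C.3 Proof of Corollary 3

We use the hybrid argument, as applied to convex optimisation by Garg et al. (2021). Work with the normalised loss and condition on the positions as in B.2.

Let $\psi_t$ be the state before query $t$ when each query $k<t$ is answered using $h^{[k]}$, and let $\psi_{T+1}$ be the final state of this run. Let $P_t$ project the point register onto $\mathcal B_t$. The state $\psi_t$ depends only on the pieces up to $z_{t-1}$. Applying (8) conditionally on those pieces gives $\mathbb E\|P_t\psi_t\|^2\le4m^{-6}$.

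By (9), the oracles for $h$ and $h^{[t]}$ agree outside $\mathcal B_t$. The true final state $\psi$ therefore satisfies
$$\|\psi-\psi_{T+1}\|\le2\sum_{t=1}^T\|P_t\psi_t\|.$$
By the Cauchy–Schwarz inequality, $\mathbb E\|P_{T+1}\psi\|^2\le16(T+1)^2m^{-6}\le m^{-4}$. Every output outside $\mathcal B_{T+1}$ has $h\ge-\gamma/2$, so the rest of the proof is B.3. ∎

### C.4 Proof of Corollary 4

We use the following theorem of Bansal et al. (2023). If $k$ symmetric matrices have spectral norm at most $1$ and rank at most $k/\log^3k$, then some signed sum of them has spectral norm $\mathcal O(\sqrt k)$.

Suppose that $A_1,\dots,A_k$ are $a\varepsilon$-shattered. Testing against $x_\chi-x_{-\chi}$ shows that $\|\sum_i\chi_iA_i\|_\infty\ge ka\varepsilon/2$ for every $\chi$. The symmetric dilations of the $A_i$ preserve these norms and have rank at most $2m$. Hence either $k/\log^3k<2m$ or $k=\mathcal O((a\varepsilon)^{-2})$. As $\varepsilon^{-2}=m^{3/2}$, the first claim follows.

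For the second claim, apply Theorem 1 with $G=D=1$, large $M$ and $T=\lfloor c'\varepsilon^{-2}\ln m\rfloor$. Then $\Lambda\ge\frac13\ln m$ for large $m$, and the right-hand side of (5) exceeds $\varepsilon$ if $c'$ is small enough. ∎

## Appendix D: Technical Lemma

**Lemma 4.** *Let $A\sim\Gamma_V$, where $d=\dim V$ is a sufficiently large multiple of $4$, and order the eigenvalues of $A$ decreasingly. Then*
$$\Pr[\|A\|_\infty>3]\le e^{-d/2},\qquad\Pr[\lambda_{d/4}(A)<1/2]\le e^{-d/800}.$$

*Proof.* We have $\|A\|_\infty\le\|Z\|_\infty/\sqrt d$ and $\Pr[\|Z\|_\infty>2\sqrt d+t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives the first bound.

By Wigner's theorem, the empirical spectral distribution of $A$ converges in probability to the density $\pi^{-1}\sqrt{2-t^2}$ on $[-\sqrt2,\sqrt2]$ (Anderson et al., 2010). This density gives $[0,0.55]$ mass at most $0.55\sqrt2/\pi<1/4$. For large $d$, the median of $\lambda_{d/4}(A)$ is therefore at least $0.55$. This eigenvalue is a $d^{-1/2}$-Lipschitz function of $Z$, so Gaussian concentration about the median bounds the second probability by $e^{-d(0.05)^2/2}$. ∎
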